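\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coroll}[thm]{Corollary}
\def\R{\mathbb R}
\def\F{\mathbb F}
\def\X{\mathcal X}
\def\Y{\mathcal Y}
\def\B{\mathcal B}
\def\G{\mathcal G}
\def\D{\mathcal D}
\def\eps{\epsilon}
\def\Wb{\overline W}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{A Complete Kernel for Multi-Parameter\\ Persistent Homology in Constant Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernels for multi-parameter persistent homology that are built from slices lose information and are expensive on large inputs. We construct an additive, stable kernel that determines two-parameter persistent homology up to isomorphism. On geometric data, such as images and point clouds of bounded density, we prove that its distance is uniformly equivalent to the Wasserstein distance per simplex, with bounds independent of the size of the data. On such data the normalized kernel can be approximated in time polynomial in $1/\eps$, again independent of the size. A second kernel satisfies two-sided H\"older bounds and needs $\exp(\poly(1/\eps))$ queries to the data. We show that an exponential number of queries is necessary for every kernel with a H\"older lower bound.
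\end{abstract}

\section{Introduction}

Topological data analysis describes a data set by the homology of a growing family of simplicial complexes. With one scale parameter, this description is a persistence diagram, and feature maps from diagrams to a Hilbert space make it available to kernel methods~\cite{RHBK}.

Many data sets come with several parameters, such as two channels of an image, or the scale and density of a point cloud. Their homology is a \emph{multi-parameter persistence module}, for which no complete analogue of the diagram exists~\cite{CZ}. Corbet, Fugacci, Kerber, Landi and Wang~\cite{CFKLW} obtained the first kernel in this setting by integrating a one-parameter kernel over all slices. Their work leaves three difficulties. The kernel sees only the slices. Its stability bound grows with the number $n$ of simplices. Its approximation algorithm has a running time of high degree in $n$.

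They also prove that no non-trivial additive feature map avoids the factor $n$. Additive features are therefore naturally measured \emph{per simplex}. At this scale, we ask: \emph{can a kernel retain all the information in multi-parameter persistent homology, with guarantees and a cost that do not depend on the size of the data?}

Injectivity would not be a sufficient answer. An injective feature map may send larger and larger modules that stay far apart to vectors that come closer and closer. The problem is to exclude this without a classification of modules.

\paragraph{Our contribution}
We answer the question positively for \emph{geometric} bi-filtrations, whose simplices are short and have bounded density in some $\R^m$. We compare modules by the multi-parameter Wasserstein distance $W$ of Bjerkevik and Lesnick~\cite{BL}, restricted to a bounded square.

Our main result is an explicit additive feature map $\Phi$ with the following properties. It separates all non-isomorphic modules. If $\X$ and $\Y$ are bi-filtrations of size at most $n$ with modules $M_\X$ and $M_\Y$, then
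\[
\|\Phi_\X-\Phi_\Y\|\le W(M_\X,M_\Y).
\]
Conversely, for every $\eps>0$ there is a $\delta>0$, \emph{independent of $n$}, such that
\[
\|\Phi_\X-\Phi_\Y\|\le\delta n\quad\Longrightarrow\quad W(M_\X,M_\Y)\le\eps n
\]
whenever $\X$ is geometric (Theorem~\ref{thm:inverse}). Nothing is assumed about $\Y$. It follows that every stable function of the persistent homology of geometric data is approximated, at all sizes at once, by a polynomial in finitely many normalized features. For geometric inputs, the normalized kernel can be approximated within $\eps$ in time $\poly(1/\eps)$ (Theorem~\ref{thm:approx}).

The main step is a linear version of Hall's marriage theorem (Lemma~\ref{lem:hall}). It turns the approximate equality of boundedly many numbers into an approximate isomorphism of arbitrarily large modules.

Our $\delta$ is doubly exponentially small in a power of $1/\eps$. We therefore construct a second, non-additive feature map $\Psi$. With $d$ the Wasserstein distance per simplex, it satisfies
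\[
c\cdot d(\X,\Y)^{3m+2}\le\|\Psi_\X-\Psi_\Y\|\le d(\X,\Y)^{1/2}
\]
for geometric inputs of all sizes, and $\exp(\poly(1/\eps))$ queries to the input suffice to approximate it (Theorem~\ref{thm:holder}). No kernel combines the advantages of the two: a H\"older lower bound forces exponentially many queries (Theorem~\ref{thm:lower}).

All our error bounds are proportional to $n$. They do not control a single prominent feature of a large data set, and they do not approximate the interleaving distance, which is NP-hard to compute~\cite{BBK}.

\paragraph{Related work}
Vectorizations following~\cite{CFKLW} include multi-parameter landscapes~\cite{Vip}, signed barcodes as measures~\cite{LSCBO} and generalized rank landscapes~\cite{GRIL}. They factor through incomplete invariants. For one parameter, diagrams of bounded cardinality admit bi-Lipschitz embeddings into Hilbert space~\cite{BGP}, and the lower bounds of several common kernels must depend on the cardinality~\cite{CB}. Certified and coarse embeddings of multi-parameter modules are studied in~\cite{MMVB,MMV1}, and the coarse geometry of modules of bounded presentation in~\cite{MMV2}. Bjerkevik~\cite{Bje} stabilizes the decomposition of a module up to a factor given by its pointwise dimension. We know of no earlier kernel for multi-parameter modules with a size-independent inverse bound.

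Cutting an input into small pieces and sampling them is a standard method of property testing~\cite{HKNO}. Newman and Sohler~\cite{NS} proved that a graph admitting such a cut is determined, up to few edits, by its local statistics. Elek proved that real Betti numbers are testable~\cite{Elek1}, and initiated a linear analogue of this theory, which he carried out for modules over string algebras~\cite{Elek2}. Theorem~\ref{thm:inverse} is a result of this kind for modules of wild type. It does not follow from the theorem for graphs, because the local statistics of a complex are not invariants of its homology.

Probing a module with morphisms goes back to Auslander~\cite{Aus}. The obstruction in Lemma~\ref{lem:hall} is that of non-commutative rank~\cite{FR,IQS}; here we do not enlarge the target space or the field. The proof of Theorem~\ref{thm:lower} uses an inequality of Razborov~\cite{Raz}.

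\section{Preliminaries}

We fix a finite field $\F$, a homological degree $k$ and the square $R=[0,1)^2$.

\paragraph{Bi-filtrations}
A \emph{bi-filtration} $\X$ is a non-empty finite simplicial complex with a monotone function $F$ from its simplices to $[0,1]^2$. We call $F(\sigma)$ the \emph{grade} of $\sigma$. The \emph{size} $|\X|$ is the number of simplices. The module of $\X$ is the functor
\[
M_\X(p):=H_k(\{\sigma\mid F(\sigma)\le p\};\F),\qquad p\in R.
\]
A simplex of grade $(1,1)$ has no effect on $M_\X$.

More generally, a \emph{graded complex} is a chain complex with a finite basis graded in $[0,1]^2$, such that the boundary of a basis element involves only elements of smaller or equal grade. A \emph{presentation} is a graded complex in degrees $0$ (generators) and $1$ (relations), and it presents its $H_0$. By a \emph{module} we mean a functor on $R$ that has a presentation. The kernel of a map of free two-parameter modules is free, with grades whose coordinates occur in the input~\cite{LW}. Hence $M_\X$ has a presentation with at most $|\X|$ elements.

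\paragraph{Geometric bi-filtrations}
Let $\G(m,D)$ be the class of bi-filtrations with vertices placed in $\R^m$ such that
\begin{itemize}
\item every simplex has $\ell^\infty$-diameter at most $1$, and
\item for every $v\in\mathbb Z^m$, at most $D$ simplices have a vertex in the unit cube $v+[0,1)^m$.
\end{itemize}
There is no condition on the grades. Examples are triangulated images, and Rips or \v Cech complexes of point clouds of bounded density up to a fixed scale. We treat $m$ and $D$ as constants.

Given an integer $L\ge1$, tile $\R^m$ by half-open cubes of side $L$, shifted by a uniformly random vector in $\{0,\dots,L-1\}^m$. The simplices with all vertices in one tile form a \emph{block}. The other simplices are \emph{cut}.

\begin{lemma}\label{lem:cut}
For $\X\in\G(m,D)$, the blocks are disjoint subcomplexes of size at most $DL^m$. The expected number of cut simplices is at most $m|\X|/L$.
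\end{lemma}
\begin{proof}
A tile consists of $L^m$ unit cubes. In each coordinate, the integer parts of the vertices of a simplex take at most two values, which are consecutive. The tiling separates them with probability $1/L$.
\end{proof}

Giving all cut simplices the grade $(1,1)$ preserves monotonicity. The resulting module is the direct sum of the modules of the blocks.

\paragraph{Wasserstein distance}
Changing the grades $z_i$ of a presentation to grades $z_i'$, while keeping its matrix, has \emph{cost} $\sum_i\|z_i-z_i'\|_1$. Let $W(M,N)$ be the infimum of the total cost of a finite sequence of such changes leading from $M$ to $N$. Between changes, one may pass to any presentation of an isomorphic module. This is the $1$-presentation distance of~\cite{BL}, adapted to $R$. The presentation distance extends the $1$-Wasserstein distance of diagrams, and over prime fields it is the largest distance with a natural $\ell^1$-stability property~\cite{BL}. Clearly,
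\[
W(M\oplus M',N\oplus N')\le W(M,N)+W(M',N'),\qquad W(M_\X,0)\le2|\X|.
\]

To compare inputs of different sizes, consider formal sums $x=\sum c_iM_i$ and $y=\sum c'_jN_j$ with non-negative rational coefficients. Set
\[
\Wb(x,y):=\inf_a\frac1aW\Big(\bigoplus_i M_i^{ac_i},\bigoplus_j N_j^{ac'_j}\Big),
\]
where $a$ ranges over the positive integers that clear all denominators. Replacing $a$ by a multiple does not increase the quotient. So $\Wb$ is a homogeneous and subadditive pseudometric, and in particular it is convex. Moreover,
\begin{equation}\label{eq:coeff}
\Wb\Big(\sum c_iM_i,\sum c_i'M_i\Big)\le\sum|c_i-c_i'|\,W(M_i,0),
\end{equation}
so $\Wb$ extends continuously to real coefficients. With $x_\X:=\frac1{|\X|}M_\X$, the \emph{Wasserstein distance per simplex} is
\[
d(\X,\Y):=\Wb(x_\X,x_\Y)\le4.
\]

\paragraph{Grids}
An \emph{$s$-grid module} $V$ is a functor from $\{0,\dots,s-1\}^2$ to finite-dimensional vector spaces. We identify $V$ with the graded space $\bigoplus_gV(g)$, together with its horizontal and vertical structure maps $t_1,t_2$. It defines the module $\widehat V(p):=V(\lfloor sp\rfloor)$. The \emph{defect} of a morphism of grid modules is the dimension of its kernel plus that of its cokernel.

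A module $M$ and an offset $u\in[0,1)$ define the grid module
\[
M^{s,u}(g):=M\big((g+(u,u))/s\big).
\]
An element of grade $z$ is present at $g$ exactly if its \emph{rounded grade} $\lceil sz-(u,u)\rceil$ is at most $g$. As a function of $u$, a rounded grade changes at most twice.

\begin{lemma}\label{lem:grid}
\begin{enumerate}
\item[(a)] If $M$ has a presentation with $n$ elements, then $W(M,\widehat{M^{s,u}})\le2n/s$.
\item[(b)] If a morphism $V\to V'$ has defect $e$, then $W(\widehat V,\widehat{V'})\le6e$.
\item[(c)] Let $M$ and $N$ be the homology modules, in the same degree, of two gradings $z,z'$ of one complex. Let $b(u)$ be the number of elements whose rounded grades differ. Then some grid module has morphisms to $M^{s,u}$ and $N^{s,u}$ of total defect at most $s^2b(u)$. If $z\le z'$, it can be taken to be $N^{s,u}$. Furthermore, $\int_0^1b(u)\,du\le s\sum_i\|z_i-z_i'\|_1$.
\end{enumerate}
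\end{lemma}
\begin{proof}
(a) The rounded grades, divided by $s$, present $\widehat{M^{s,u}}$. Each coordinate moves by at most $1/s$.

(b) By factoring through the image and using composition series, it suffices to treat surjections and injections of defect $1$. Such a surjection adds one relation. For an injection, choose a homogeneous $v\in V'\setminus V$. Add the generator $v$ and at most two relations that express $t_1v$ and $t_2v$ in $V$. The resulting grid module surjects onto $V'$ and has dimension at most $\dim V+1$, so it is $V'$. Moving at most three new elements from $(1,1)$ to their grades costs at most $6$.

(c) Use the grading $\max(z,z')$. At each grid point it gives the intersection of the two subcomplexes, and its codimensions in them sum to at most $b(u)$. By the long exact sequence, the defect of the induced map in homology is at most the codimension. Finally, for real $\alpha$ and $\alpha'$, the set of $u\in[0,1)$ with $\lceil\alpha-u\rceil\ne\lceil\alpha'-u\rceil$ has measure at most $|\alpha-\alpha'|$.
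\end{proof}

\section{A feature map from probes}

A slice examines a module along a line. We examine it with another module. For $s$-grid modules $P$ and $V$, and any linear subspace $S\subseteq P$, set
\[
\tau_{P,S}(V):=\dim\sum_{f\in\Hom(P,V)}f(S).
\]
This number is additive under direct sums in $V$. If $P$ is free on one generator at $g$ and $S=P(g')$, it is the rank of $V(g)\to V(g')$. If $S=P$ is free with one generator at every grid point, it is $\dim V$; in this case $\dim P\le s^4$.

\begin{lemma}\label{lem:lip}
If a morphism $V\to V'$ has defect $e$ and $\dim P=K$, then $|\tau_{P,S}(V)-\tau_{P,S}(V')|\le2K^2e$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_{P,S}$. It suffices to treat injections and surjections. For an injection, $\Hom(P,V)$ has codimension at most $Ke$ in $\Hom(P,V')$. Each additional basis map contributes at most $K$, so $0\le\tau(V')-\tau(V)\le K^2e$.

For a surjection with kernel $Z$, we have $\tau(V)\le\tau(V')+e$. Choose a grade-preserving linear section $\iota:V'\to V$. For $f\in\Hom(P,V')$, the lift $\iota f$ is a morphism if the two maps $t_i\iota f-\iota ft_i:P\to Z$ vanish. These are at most $2Ke$ linear conditions on $f$. Hence $\tau(V')\le\tau(V)+2K^2e$.
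\end{proof}

A \emph{probe} is a tuple $\pi=(s,P,S,J)$, where $P\neq0$ is an $s$-grid module, $S\subseteq P$ is a subspace, and $J=[i/q,(i+1)/q)$ for integers $0\le i<q$. We regard probes as binary strings, with $s$ in unary, $P$ and $S$ given by matrices, and $i$ and $q$ in binary. Writing $|\pi|$ for the length, we have
\begin{equation}\label{eq:kraft}
\sum_{|\pi|>\ell}4^{-|\pi|}\le2^{-\ell}\qquad(\ell=0,1,2,\dots).
\end{equation}
Our feature map has one coordinate for each probe:
\[
\Phi_M(\pi):=w(\pi)\int_J\tau_{P,S}(M^{s,u})\,du,\qquad w(\pi):=\frac{2^{-|\pi|}}{2s^3(\dim P)^2}.
\]
We set $\Phi_\X:=\Phi_{M_\X}$ and define the kernel
\[
\langle\X,\Y\rangle_\Phi:=\sum_\pi\Phi_\X(\pi)\Phi_\Y(\pi).
\]
The map $\Phi$ is additive and does not depend on $m$ or $D$. The next theorem, applied with $N=0$, shows that it takes values in $\ell^2$.

\section{Stability}

\begin{thm}\label{thm:stable}
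For all modules $M,N$ and all probes $\pi$,
\[
|\Phi_M(\pi)-\Phi_N(\pi)|\le2^{-|\pi|}W(M,N),\qquad\text{and hence}\qquad\|\Phi_M-\Phi_N\|\le W(M,N).
\]
If $\X$ and $\Y$ are given by functions $F$ and $G$ on the same complex, then
\[
\|\Phi_\X-\Phi_\Y\|\le\sum_\sigma\|F(\sigma)-G(\sigma)\|_1.
\]
\end{thm}
\begin{proof}
For two gradings of one complex, Lemmas~\ref{lem:grid}(c) and~\ref{lem:lip} give
\[
\int_0^1|\tau_{P,S}(M^{s,u})-\tau_{P,S}(N^{s,u})|\,du\le2s^3(\dim P)^2\sum_i\|z_i-z_i'\|_1.
\]
Apply this to each change in a sequence of presentations, or to the simplicial chain complex, and use~\eqref{eq:kraft}.
\end{proof}

We also recover a bound of the form proved in~\cite{CFKLW}. Let $d_I$ be the interleaving distance of the homology modules over all of $\R^2$.

\begin{coroll}
If $\X$ and $\Y$ have size at most $n$, then $\|\Phi_\X-\Phi_\Y\|\le10\,n\,d_I(\X,\Y)$.
\end{coroll}
\begin{proof}
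Define $V_u=M_\X^{s,u}$ and $V'_u=M_\Y^{s,u}$ for all real $u$. As in Lemma~\ref{lem:grid}(c), the defect of $V_u\to V_{u+h}$, integrated over a unit interval of offsets, is at most $2s^2nh$. The same holds for $V'$. An $\eta$-interleaving gives morphisms $V_u\to V'_{u+s\eta}\leftarrow V'_u$. The kernel of the first lies in that of $V_u\to V_{u+2s\eta}$, and its image contains that of $V'_{u-s\eta}\to V'_{u+s\eta}$. So the two defects have total integral at most $10s^3n\eta$, and Lemma~\ref{lem:lip} applies.
\end{proof}

\section{Inverse stability}

No kernel built from slices admits a converse to Theorem~\ref{thm:stable}. Let $\X$ consist of two vertices of grades $(0,\frac12)$ and $(\frac12,0)$. Obtain $\Y$ by adding an edge between them and an isolated vertex, both of grade $(\frac12,\frac12)$. In degree $0$, all slices of $\X$ and $\Y$ have equal diagrams. However, the classes of the first two vertices span spaces of different dimensions at $(\frac12,\frac12)$, which a probe detects. By Theorem~\ref{thm:stable} and additivity, $a$ copies of $\X$ and $a$ copies of $\Y$ have Wasserstein distance $\Omega(a)$.

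To prove a converse for $\Phi$, we have to produce morphisms from numbers. The following lemma does so with an error that depends neither on $a$ nor on $V$.

\begin{lemma}\label{lem:hall}
Let $P$ and $V$ be finite-dimensional vector spaces over any field, with $\dim P\le K$. Let $H$ be a linear space of maps $P\to V$, and write $H(S):=\sum_{f\in H}f(S)$. For every $a\ge1$, there are $f_1,\dots,f_a\in H$ and a subspace $S\subseteq P$ such that the map $\Lambda=\sum_if_i\pr_i:P^a\to V$ satisfies
\[
\dim\ker\Lambda\le a\dim S-\dim H(S)+K^4.
\]
\end{lemma}
\begin{proof}
For a map $\Lambda$ of this form, set $S(\Lambda):=\sum_i\pr_i(\ker\Lambda)$. Choose $\Lambda$ so that $Z:=\ker\Lambda$ has minimal dimension and, subject to this, $S:=S(\Lambda)$ has maximal dimension. Then $Z\subseteq S^a$. Choose a set $I$ of at most $K$ indices with $S=\sum_{i\in I}\pr_i(Z)$. Let $\Gamma:V\to P^a$ be a linear map such that $\Lambda\Gamma$ is a projection onto $\im\Lambda$. The subspace
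\[
H_0:=\{g\in H\mid\pr_i\Gamma g=0\text{ for all }i\in I\}
\]
has codimension at most $K^3$ in $H$. We claim that $g(S)\subseteq\Lambda(S^a)$ for every $g\in H_0$.

Fix $g\in H_0$ and $i\in I$, and set
\[
\Lambda':=\Lambda+g\pr_i,\qquad A:=1-\Gamma g\pr_i.
\]
The map $\Lambda'$ is again of the allowed form. Since $(\Gamma g\pr_i)^2=0$, the map $A$ is invertible. Moreover, $\pr_jA=\pr_j$ for all $j\in I$, and
\[
\Lambda'A=\Lambda+(1-\Lambda\Gamma)g\pr_i.
\]
The two summands take values in complementary subspaces of $V$, so $\ker(\Lambda'A)$ is the intersection of their kernels. By the minimality of $Z$, this intersection is $Z$. That is,
\[
g\pr_iz=\Lambda\Gamma g\pr_iz\quad\text{for all }z\in Z,\qquad\ker\Lambda'=A(Z).
\]
Because $\pr_jA=\pr_j$ for $j\in I$, we have $S(\Lambda')\supseteq S$. By maximality, equality holds, and so $A(Z)\subseteq S^a$. For $z\in Z$, it follows that $\Gamma g\pr_iz=z-Az\in S^a$, and therefore $g\pr_iz\in\Lambda(S^a)$. Summing over $i\in I$ proves the claim.

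A complement of $H_0$ contributes at most $K^3\cdot K$ dimensions to $H(S)$. Hence
\[
\dim H(S)\le\dim\Lambda(S^a)+K^4=a\dim S-\dim Z+K^4.\qedhere
\]
\end{proof}

We draw an approximate and an exact consequence. Both proofs apply to finite-dimensional modules over any algebra.

\begin{lemma}\label{lem:transfer}
Let $\dim P\le K$, and let $P^a\to V$ be a morphism of defect at most $e$. Assume that $|\dim V-\dim V'|\le e'$ and that $|\tau_{P,S}(V)-\tau_{P,S}(V')|\le e'$ for all $S$. Then there is a morphism $P^a\to V'$ of defect at most $3e+3e'+2K^4$.
\end{lemma}
\begin{proof}
The image of $S^a$ in $V$ shows that $\tau_{P,S}(V)\ge a\dim S-e$. So $\tau_{P,S}(V')\ge a\dim S-e-e'$ for all $S$. Lemma~\ref{lem:hall}, with $H=\Hom(P,V')$, gives a morphism whose kernel has dimension at most $e+e'+K^4$. The dimension of its cokernel exceeds that of its kernel by $\dim V'-a\dim P\le e+e'$.
\end{proof}

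\begin{lemma}\label{lem:iso}
If $\dim V=\dim V'$ and $\tau_{V,S}(V)=\tau_{V,S}(V')$ for all $S\subseteq V$, then $V\cong V'$.
\end{lemma}
\begin{proof}
Let $K=\dim V$. The identity of $V$ shows that $\tau_{V,S}(V)\ge\dim S$, so $\tau_{V,S}(V'^a)\ge a\dim S$. By Lemma~\ref{lem:hall}, for every $a$ there is a morphism $\Lambda:V\otimes\F^a\to V'\otimes\F^a$ whose kernel and cokernel have dimension at most $K^4$.

A subspace of $V\otimes\F^a$ of dimension $c$ lies in some $V\otimes U$ with $\dim U\le Kc$. Dually, a subspace of $V'\otimes\F^a$ of codimension $c$ contains some $V'\otimes U'$ with $U'$ of codimension at most $Kc$. As $a\to\infty$, the map $\Lambda$ is thus injective on a summand $V^{a-O(1)}$, and the image of this summand contains a summand $V'^{a-O(1)}$ of $V'^a$. The latter is then a summand of the image, and hence of $V^a$. By the Krull--Schmidt theorem, no indecomposable occurs more often in $V'$ than in $V$. The dimensions agree, so $V\cong V'$.
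\end{proof}

\begin{thm}
If $\Phi_M=\Phi_N$, then $M\cong N$.
\end{thm}
\begin{proof}
The coordinates of the grades in presentations of $M$ and $N$ divide $R$ into half-open rectangles on which both modules are constant. Choose $s$ so that $1/s$ is smaller than all side lengths. Choose an interval $J=[i/q,(i+1)/q)$ on which no rounded grade changes. For $u\in J$, all numbers $\tau_{P,S}$ agree on $M^{s,u}$ and $N^{s,u}$, so these are isomorphic by Lemma~\ref{lem:iso}. The shifted grid meets every rectangle, and therefore $M\cong N$.
\end{proof}

We now come to the main result.

\begin{thm}\label{thm:inverse}
For all $m$, $D$ and $0<\eps<1$, there is a $\delta\ge\exp(-\exp(\poly(1/\eps)))$ with the following property. Let $n\ge1$, let $\X\in\G(m,D)$, and let $\Y$ be any bi-filtration, both of size at most $n$. If $\|\Phi_\X-\Phi_\Y\|\le\delta n$, then $W(M_\X,M_\Y)\le\eps n$.
\end{thm}
\begin{proof}
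Set $s=\lceil8/\eps\rceil$, $\eta=\eps/160$, $L=\lceil ms^2/\eta\rceil$ and $B=s^2DL^m$. Let $T$ be the number of isomorphism types of $s$-grid modules of dimension at most $B$. Set
\[
K=\lceil s^2TB/\eta\rceil,\quad n_0=K^4/\eta,\quad K_1=\lceil s^2n_0\rceil,\quad\theta=\frac1{2n_0},\quad q=\lceil16s^2K_1^2/\theta\rceil.
\]
Then $s^4\le K\le K_1$ and $\theta\le\eta$. Let $w_0$ be the least weight of a probe with these values of $s$ and $q$ and with $\dim P\le K_1$. Set $\delta=\theta w_0/(2q)$. The numbers $T$, $K_1$ and $q$ are at most $\exp(\poly(1/\eps))$, and these probes have length $O(K_1^2)$. This gives the stated bound on $\delta$.

\emph{Choosing an offset.} The rounded grades of $\X$ and $\Y$ change at most $4n$ times in total. So one of the $q$ intervals $J=[i/q,(i+1)/q)$ has at most $4n/q$ changes in its interior. Let $\dim P\le K_1$. By Lemmas~\ref{lem:grid}(c) and~\ref{lem:lip}, applied to the rounded gradings at two offsets, the function
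\[
u\mapsto\tau_{P,S}(M_\X^{s,u})-\tau_{P,S}(M_\Y^{s,u})
\]
varies by at most $2K_1^2s^2\cdot4n/q\le\theta n/2$ on the interior of $J$. Its mean over $J$ has absolute value at most $q\delta n/w_0=\theta n/2$. Fix an interior point $u$ of $J$, and set $V=M_\X^{s,u}$ and $V'=M_\Y^{s,u}$. Then
\begin{equation}\label{eq:close}
|\tau_{P,S}(V)-\tau_{P,S}(V')|\le\theta n\qquad\text{whenever }\dim P\le K_1.
\end{equation}
In particular, $|\dim V-\dim V'|\le\theta n$. By Lemma~\ref{lem:grid}(a), rounding both modules costs at most $4n/s\le\eps n/2$. It remains to prove $W(\widehat V,\widehat{V'})\le\eps n/2$.

\emph{Small inputs.} If $n\le n_0$, then $\theta n<1$, so the integers compared in~\eqref{eq:close} are equal. Since $\dim V\le s^2n\le K_1$, Lemma~\ref{lem:iso} gives $V\cong V'$.

\emph{Large inputs.} Let $n>n_0$. By Lemma~\ref{lem:cut}, some tiling cuts at most $mn/L$ simplices of $\X$. Let $Z$ be the direct sum of the grid modules of its blocks. Each of these has dimension at most $B$, and $\dim Z\le s^2n$. Lemma~\ref{lem:grid}(c) gives a morphism $Z\to V$ of defect at most $s^2mn/L\le\eta n$.

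Set $a=\lceil\eta n/(TB)\rceil$. Discard fewer than $a$ summands of each of the $T$ types, so that every multiplicity becomes divisible by $a$. This removes at most $(a-1)TB\le\eta n$ dimensions. What remains has the form $P^a$, with $\dim P\le s^2n/a\le K$. The morphism $P^a\to V$ has defect at most $2\eta n$.

By~\eqref{eq:close} and Lemma~\ref{lem:transfer}, there is a morphism $P^a\to V'$ of defect at most $9\eta n+2K^4\le11\eta n$. Lemma~\ref{lem:grid}(b) now yields $W(\widehat V,\widehat{V'})\le6\cdot13\,\eta n\le\eps n/2$.
\end{proof}

The geometry of $\X$ entered only through Lemma~\ref{lem:cut}. Apart from the explicit value of $\delta$, the theorem therefore holds for every class of complexes that fall into pieces of bounded size after removing an arbitrarily small fraction of the simplices.

Write $\bar\Phi_\X:=\Phi_\X/|\X|$ for the normalized feature map.

\begin{coroll}\label{cor:universal}
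For $\X,\Y\in\G(m,D)$ of any sizes, we have $\|\bar\Phi_\X-\bar\Phi_\Y\|\le d(\X,\Y)$, and $\|\bar\Phi_\X-\bar\Phi_\Y\|\le\delta$ implies $d(\X,\Y)\le\eps$. Every function $f:\G(m,D)\to\R$ that is uniformly continuous for $d$ is a uniform limit of polynomials in finitely many coordinates of $\bar\Phi$.
\end{coroll}
\begin{proof}
The first inequality follows from Theorem~\ref{thm:stable} and additivity. For the implication, apply Theorem~\ref{thm:inverse} to $|\Y|$ distant integer translates of $\X$ and $|\X|$ copies of $\Y$. Hence $f(\X)$ is a uniformly continuous function of $\bar\Phi_\X$, and this function extends continuously to the closure of the image of $\bar\Phi$. The closure is compact, since $|\bar\Phi_\X(\pi)|\le2\cdot2^{-|\pi|}$. The Stone--Weierstrass theorem completes the proof.
\end{proof}

\section{Approximability}\label{sec:approx}

An algorithm that does not read its whole input needs a model of access. For inputs in $\G(m,D)$, the algorithm knows their sizes and can make two kinds of \emph{queries}. It can draw a uniformly random simplex, or it can list the simplices with a vertex in a given unit cube of the integer lattice. Simplices are returned with their positions and grades. Arithmetic operations and rounding have unit cost.

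\begin{thm}\label{thm:approx}
Let $0<\eps<1$.
\begin{enumerate}
\item[(a)] For any bi-filtrations $\X,\Y$ of size at most $n$, a number $r$ with $r\le\langle\X,\Y\rangle_\Phi\le r+\eps$ can be computed in time polynomial in $n$ and $1/\eps$.
\item[(b)] For $\X,\Y\in\G(m,D)$, the normalized kernel $\langle\bar\Phi_\X,\bar\Phi_\Y\rangle$ can be computed within $\eps$, with probability at least $2/3$, in time polynomial in $1/\eps$ and independent of $|\X|$ and $|\Y|$.
\end{enumerate}
\end{thm}

The next three paragraphs prove the theorem.

\paragraph{Evaluating probes}
The integrand of $\Phi_\X(\pi)$ is a step function with $O(n)$ steps. On each step, Gaussian elimination gives the grid module $V$, a basis of $\Hom(P,V)$, and $\tau_{P,S}(V)$. So one coordinate can be computed exactly in time polynomial in $n$ and $|\pi|$. All coordinates are non-negative. By Theorem~\ref{thm:stable} and~\eqref{eq:kraft}, the probes longer than $\ell$ contribute at most $4n^22^{-\ell}$ to the kernel. There are fewer than $2^{\ell+1}$ other probes. Taking $\ell=\lceil\log_2(4n^2/\eps)\rceil$ proves (a).

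\paragraph{Algorithm}
Set $L=\lceil24m/\eps\rceil$. Draw a random tiling with side $L$ and a random simplex of $\X$. If the simplex is cut, set $\xi:=0$. Otherwise, read its block $\B$ with $L^m$ queries and set $\xi:=\bar\Phi_\B$. Average $t=O(\eps^{-2})$ independent samples, computing only the coordinates with $|\pi|\le\ell$, where $\ell=\lceil2\log_2(24/\eps)\rceil$. Do the same for $\Y$ and return the scalar product of the two averages.

\paragraph{Analysis}
For a fixed tiling, a block $\B$ is selected with probability $|\B|/|\X|$. So the conditional mean of $\xi$ is $\sum_\B\Phi_\B/|\X|$. Moving the cut simplices to $(1,1)$ and applying Theorem~\ref{thm:stable} and Lemma~\ref{lem:cut}, we obtain
\[
\|\mathbb E\xi-\bar\Phi_\X\|\le2m/L\le\eps/12.
\]
Since $\|\xi\|\le2$, the average has mean squared deviation at most $4/t$. For a suitable $t=O(\eps^{-2})$, it is within $\eps/12$ of $\mathbb E\xi$ with probability at least $5/6$. Truncation adds an error of at most $2\cdot2^{-\ell/2}\le\eps/12$. With probability at least $2/3$, both vectors are thus approximated within $\eps/4$. All vectors involved have norm at most $2$, so the scalar product is correct within $\eps$. Blocks have size $O(\eps^{-m})$, which gives the running time.\qed

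\section{H\"older bounds and their cost}

We now obtain a polynomial inverse bound. The idea is to describe a module by a probability distribution on small bi-filtrations. Many distributions describe almost the same module, and entropic regularization selects one in a stable way.

\paragraph{Construction}
For $s=2,4,8,\dots$, let $\D_s$ be the set of isomorphism types of bi-filtrations with at most $Ds^{3m}$ simplices and with grades in $\{0,\frac1s,\dots,1\}^2$. Listing the vertices and the grade of each simplex shows that $\log|\D_s|=O(s^{6m})$. A probability vector $\mu$ on $\D_s$ defines the formal sum $x_\mu:=\sum_\B\mu(\B)x_\B$. Set $\eta_s:=1/(s\log|\D_s|)$. For a formal sum $x$, let $\mu_s(x)$ be the minimizer of the continuous, strictly convex function
\[
E_x(\mu):=\Wb(x,x_\mu)+\eta_s\sum_\B\mu(\B)\log\mu(\B).
\]
With square roots taken coordinatewise, define
\[
\Psi(x):=\bigoplus_sc_s\sqrt{\mu_s(x)},\qquad c_s^2:=\frac{\eta_s}{4s},\qquad\Psi_\X:=\Psi(x_\X).
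\]
Then $\|\Psi(x)\|\le1$, and $\Psi_\X$ depends only on $|\X|$ and the isomorphism type of $M_\X$.

\begin{thm}\label{thm:holder}
There is a constant $c=c(m,D)>0$ such that, for all $\X,\Y\in\G(m,D)$,
\[
c\cdot d(\X,\Y)^{3m+2}\le\|\Psi_\X-\Psi_\Y\|\le d(\X,\Y)^{1/2}.
\]
Both $\langle\Psi_\X,\Psi_\Y\rangle$ and $d(\X,\Y)$ can be estimated within $\eps$, with probability at least $2/3$, from $\exp(\poly(1/\eps))$ queries.
\end{thm}
\begin{proof}
\emph{Upper bound.} The function $h(\alpha)=\alpha\log\alpha$ has $h''(\alpha)=1/\alpha$. So for $\alpha,\beta\ge0$, not both zero,
\[
\frac{h(\alpha)+h(\beta)}2-h\Big(\frac{\alpha+\beta}2\Big)\ge\frac{(\alpha-\beta)^2}{8\max(\alpha,\beta)}\ge\frac{(\sqrt\alpha-\sqrt\beta)^2}8.
\]
Let $x,y$ be any formal sums, and set $\mu=\mu_s(x)$ and $\nu=\mu_s(y)$. Since $\Wb$ is convex and $E_x(\mu)\le E_x(\frac{\mu+\nu}2)$, we get
\[
E_x(\nu)-E_x(\mu)\ge\frac{\eta_s}4\|\sqrt\mu-\sqrt\nu\|^2.
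\]
Add the same inequality with the roles of $x$ and $y$ exchanged, and use $|E_x-E_y|\le\Wb(x,y)$. This gives $\|\sqrt\mu-\sqrt\nu\|^2\le4\Wb(x,y)/\eta_s$. Because $\sum_s1/s=1$,
\begin{equation}\label{eq:psi}
\|\Psi(x)-\Psi(y)\|^2\le\Wb(x,y).
\end{equation}

\emph{Lower bound.} Draw a random tiling with side $L=s^3$ and a random simplex of $\X$. Take its block, with the grades rounded up to multiples of $1/s$. If the simplex is cut, take a single vertex of grade $(1,1)$ instead. Let $\lambda$ be the law of this element of $\D_s$. For a tiling that cuts $b$ simplices, Lemma~\ref{lem:grid} bounds the distance from $M_\X$ to the module of the union of the rounded blocks by $2|\X|/s+6s^2b$. Lemma~\ref{lem:cut} and convexity give
\begin{equation}\label{eq:lambda}
\Wb(x_\X,x_\lambda)\le(2+6m)/s.
\end{equation}
The entropy term of $E_x$ lies in $[-1/s,0]$. Hence $\mu=\mu_s(x_\X)$ satisfies $\Wb(x_\X,x_\mu)\le(3+6m)/s$, and likewise for $\nu=\mu_s(x_\Y)$. By~\eqref{eq:coeff} and the Cauchy--Schwarz inequality,
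\[
\Wb(x_\mu,x_\nu)\le2\|\mu-\nu\|_1\le4\|\sqrt\mu-\sqrt\nu\|.
\]
Therefore
\[
d(\X,\Y)\le\frac{6+12m}s+\frac4{c_s}\|\Psi_\X-\Psi_\Y\|.
\]
If $d(\X,\Y)>0$, take the least admissible $s\ge(12+24m)/d(\X,\Y)$. Since $1/c_s=O(s^{3m+1})$, the lower bound follows.

\emph{Queries.} One sample of $\lambda$ takes $O(s^{3m})$ queries. The empirical law $\lambda'$ of $t$ samples satisfies $\mathbb E\|\lambda-\lambda'\|_1\le\sqrt{|\D_s|/t}$. For $t=36s^2|\D_s|$, we thus have $\|\lambda-\lambda'\|_1\le1/s$ with probability at least $5/6$. In that case, $\Wb(x_\X,x_{\lambda'})=O(1/s)$ by~\eqref{eq:coeff} and~\eqref{eq:lambda}. Replace both inputs by their empirical sums. By~\eqref{eq:psi}, a value of $s$ of order $\eps^{-2}$ suffices for both estimates.
\end{proof}

The exponential number of queries is not caused by this construction.

\begin{thm}\label{thm:lower}
Let $k=0$. Let $\Theta$ map $\G(1,3)$ to a Hilbert space, with $\Theta_\X$ depending only on $|\X|$ and the isomorphism type of $M_\X$. Assume that $\|\Theta_\X-\Theta_\Y\|\ge c\cdot d(\X,\Y)^\alpha$ for some $c,\alpha>0$. Then every algorithm that estimates $\langle\Theta_\X,\Theta_\Y\rangle$ within $\eps$ with probability at least $2/3$ needs $\exp(\Omega(\eps^{-1/(10\alpha)}))$ queries as $\eps\to0$. Estimating $d$ itself needs $\exp(\Omega(\eps^{-1/5}))$ queries.
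\end{thm}

The proof stores binary words along an anti-diagonal of $R$, and shows that the module retains the set of stored words in a robust way. We give it in Appendix~\ref{app}.

\section{Conclusions and future developments}

Two-parameter modules admit no useful classification, but the modules of geometric data are determined, up to Wasserstein distance $\eps n$, by a number of additive invariants that depends only on $\eps$. These invariants can be estimated from a bounded sample, and they define a kernel whose features approximate every stable function of the module.

Several questions remain. Our constants are far from practical. Theorem~\ref{thm:lower} excludes a polynomial modulus for $\Phi$ in degree $0$, but a singly exponential one may be possible. Theorem~\ref{thm:holder} bounds only the number of queries: we do not know how to evaluate $\Wb$, and hence $\Psi$, effectively. Finally, Lemmas~\ref{lem:hall}--\ref{lem:iso} hold for any number of parameters. With three or more, however, homology can need more generators than the complex has simplices, so the rounding step would require a different argument or a different normalization.

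\appendix
\section{Details on the Proof of Theorem~\ref{thm:lower}}\label{app}

\paragraph{Overview}
Fix $r\ge2$ and set $s=2r+1$. Consider the pairwise incomparable grid points $g_j=(j,s-j)$ for $1\le j\le2r$, and the point $g_*=(2r,2r)$ above them. A word $w\in\{0,1\}^r$ defines a path with $r$ vertices. Its $i$-th vertex has grade $g_{2i-w_i}/s$, and its edges have grade $g_*/s$. For a set $A$ of words, let $\X_A$ be the disjoint union of their paths. We place each path on consecutive integers, with a fixed gap between paths. Then $\X_A\in\G(1,3)$, and a query sees at most one path.

We show that $\X_A$ is far from $\X_{A^c}$, and that few queries cannot detect this.

\paragraph{A rank inequality}
The following lemma is due to Razborov~\cite{Raz}. We include the proof to record the form that we need.

\begin{lemma}\label{lem:raz}
Let $\kappa$ be a non-negative submodular function on the subsets of $\{0,1\}^r$ that vanishes on the empty set and on the whole cube. Let $\Sigma$ be the sum of its values on the $2r$ half-cubes $\{w\mid w_i=b\}$. Then $\kappa(A)\le2\Sigma$ for every $A$.
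\end{lemma}
\begin{proof}
The value of $\kappa$ on a union or an intersection of two sets is at most the sum of its values on them. Let $U,U'$ be independent and uniformly random among the sets that depend only on the first $i$ letters. Set $e_i=\mathbb E\kappa(U)$, so that $e_0=0$. Let $H=\{w\mid w_{i+1}=1\}$. Both
\[
(U\cap H)\cup(U'\cap H^c)\qquad\text{and}\qquad(U\cup H)\cap(U'\cup H^c)
\]
are uniformly random among the sets that depend only on the first $i+1$ letters. Hence
\begin{align*}
2e_{i+1}&\le\mathbb E\big[\kappa(U\cap H)+\kappa(U\cup H)+\kappa(U'\cap H^c)+\kappa(U'\cup H^c)\big]\\
&\le2e_i+\kappa(H)+\kappa(H^c),
\end{align*}
and so $e_r\le\Sigma/2$. Now let $U$ be a uniformly random set and let $U'$ be its symmetric difference with $A$. Then $A=(U\cap U'^c)\cup(U^c\cap U')$, and each of these four sets is uniformly random. Thus $\kappa(A)\le4e_r$.
\end{proof}

\paragraph{Separation}
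\begin{lemma}\label{lem:sep}
If $|A|=2^{r-1}$, then $d(\X_A,\X_{A^c})\ge1/(2s^5)$.
\end{lemma}
\begin{proof}
For an $s$-grid module $V$, let $E_j\subseteq V(g_*)$ be the image of $V(g_j)$. Define $E_j'$ likewise for $V'$. Set
\[
\rho(V,V'):=\min_\Lambda\Big(\dim\ker\Lambda+\sum_{j=1}^{2r}\dim\frac{\Lambda E_j+E_j'}{E_j'}\Big),
\]
where $\Lambda$ ranges over all linear maps $V(g_*)\to V'(g_*)$. Composing maps shows that $\rho$ satisfies the triangle inequality.

Let $f:V\to V'$ have defect $e$, and let $f_*$ be its component at $g_*$. Taking $\Lambda=f_*$ gives $\rho(V,V')\le e$. In the other direction, take a linear map $\Gamma$ such that $f_*\Gamma$ is the identity on $\im f_*$. Its kernel has dimension at most $e$. We have $\Gamma f_*E_j\subseteq E_j+\ker f_*$, and the codimension of $f_*E_j$ in $E_j'$ is at most the dimension of the cokernel of $f$ at $g_j$. So each of the $2r$ remaining terms is at most $e$, and $\rho(V',V)\le se$. Lemma~\ref{lem:grid}(c) now gives, for all modules $M$ and $N$,
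\begin{equation}\label{eq:rho}
\int_0^1\rho(M^{s,u},N^{s,u})\,du\le s^4W(M,N).
\end{equation}

Let $M$ and $N$ be the modules of $a$ copies of $\X_A$ and of $\X_{A^c}$. Their grid modules $V$ and $V'$ do not depend on $u$. The paths form bases of $V(g_*)$ and $V'(g_*)$. So a map $\Lambda$ is a matrix with columns labeled by words in $A$ and rows labeled by words in $A^c$. Let $\kappa(U)$ be the rank of the submatrix with column labels in $U$ and row labels outside $U$. This function is submodular, by the standard inequality
\[
\operatorname{rk}\Lambda[I\cap I',J\cup J']+\operatorname{rk}\Lambda[I\cup I',J\cap J']\le\operatorname{rk}\Lambda[I,J]+\operatorname{rk}\Lambda[I',J']
\]
for ranks of submatrices. Its value on $\{w\mid w_i=b\}$ is $\dim((\Lambda E_j+E_j')/E_j')$ with $j=2i-b$, and $\kappa(A)=\operatorname{rk}\Lambda$. For an optimal $\Lambda$, Lemma~\ref{lem:raz} gives
\[
a|A|=\operatorname{rk}\Lambda+\dim\ker\Lambda\le2\rho(V,V').
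\]
By~\eqref{eq:rho}, $W(M,N)\ge a|A|/(2s^4)$ for every $a$. Both $\X_A$ and $\X_{A^c}$ have size $(2r-1)|A|\le s|A|$, and the claim follows.
\end{proof}

\paragraph{Counting queries}
Choose $A$ uniformly among the sets of $2^{r-1}$ words. Let $\X$ be $\X_A$ with its paths in random order. Let $\Y$ be either $\X_A$ or $\X_{A^c}$, in an independent random order.

In the second case, every newly inspected path carries a uniformly random word among those not yet seen. In the first case, the same is true until the algorithm inspects two positions that correspond under the random bijection between the paths of $\X$ and $\Y$. Couple the two cases by running the algorithm on fresh words and drawing the bijection independently. With $t$ queries, the coupling fails with probability at most $t^2/2^{r-1}$. Distinguishing the cases with probability $2/3$ thus needs $\Omega(2^{r/2})$ queries.

In the first case, $\Theta_\X=\Theta_\Y$. In the second, $\|\Theta_\X-\Theta_\Y\|^2\ge c^2(2s^5)^{-2\alpha}$ by Lemma~\ref{lem:sep}. Estimates of the three kernel values within $\eps$ determine this squared distance within $4\eps$. By taking medians of a constant number of runs, all three are accurate with probability at least $2/3$. So the algorithm distinguishes the cases whenever $c^2(2s^5)^{-2\alpha}>8\eps$, which allows $r=\Omega(\eps^{-1/(10\alpha)})$. An estimate of $d$ distinguishes them whenever $1/(2s^5)>2\eps$, which allows $r=\Omega(\eps^{-1/5})$. This proves Theorem~\ref{thm:lower}.\qed

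\end{document}
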